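# A short proof of global convergence for the truncated incomplete Hessian Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie and Zarrouk proved that the truncated incomplete Hessian Newton method (T-IHN) drives the gradient to zero even if its incomplete Hessian and its preconditioner are indefinite. The objective is assumed to be bounded below, with a bounded Hessian on an open set containing the closed initial level set. This paper gives a short proof of that theorem which uses no conjugate gradient theory. A single one-step identity shows that each inner iteration enlarges the residual by at most a fixed factor, and this suffices. The proof also allows nonsymmetric and variable preconditioners. Short proofs of the two accompanying local theorems are included. They assume positive definiteness and a spectral condition at the limit, and a zero or small singularity tolerance. The Q-linear rate further assumes that unit steps are preferred and that $n$ inner steps are allowed in dimension $n$.

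**Keywords** Truncated Newton method · Incomplete Hessian · Indefinite preconditioner · Global convergence

## 1 Introduction

The truncated incomplete Hessian Newton method (T-IHN) of Xie and Ni [13] seeks a point $x^*$ with

$$f(x^*)\le f(x)\quad\text{for all }x\in\mathcal D, \tag{1}$$

where $\mathcal D\subset R^n$ is open and $f$ is twice continuously differentiable on $\mathcal D$. It replaces the Hessian $H$ by a sparse matrix $M$ and applies the preconditioned conjugate gradient method (PCG) to $Mp=-g$, where $g$ is the gradient. It then performs a line search along the approximate solution $p$. The main theorem of Xie and Zarrouk [15, Theorem 1] states that the gradients tend to zero if $\mathcal D$ contains the initial level set and $H$ is bounded. Neither $M$ nor the preconditioner has to be definite.

Since the work of Dembo and Steihaug [4], such theorems have been derived from the estimates $-g^Tp\ge c_1\|g\|^2$ and $\|p\|\le c_2\|g\|$; see also [7]. The derivations known to us use the orthogonality structure of the whole inner iteration. In [15], each PCG direction is expanded in all earlier preconditioned residuals, and the pairwise orthogonality of the residuals is taken from PCG theory. These two facts express every PCG coefficient through $g$ and show that the descent test is a curvature test. Recent analyses of related methods use the Lanczos process, with either a modified matrix [1] or an extra curvature test on the final direction [16].

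We show that the global theorem needs none of this structure. The identity $r_j^Td_j=r_j^Tz_j$, which has a two-line proof, bounds each inner step by a multiple of the *current* residual. The residual therefore grows at most geometrically. Since T-IHN limits the number of inner steps, $\|p\|\le c_2\|g\|$ follows. Pairwise orthogonality, conjugacy, the expansion of the directions and the sign of the curvature all drop out of the proof, and no outside result beyond calculus is used. The price is a larger constant $c_2$, which does not appear in the theorem.

The identity itself is classical [8]. Working with local instead of global orthogonality is also a known idea for linear systems, both in rounding error analysis [11] and for inexact, variable or nonsymmetric preconditioning [2, 6, 9]. Our contribution is its use, together with the residual growth bound, in the truncated Newton convergence proof. We have not found this argument in the literature. Our line search estimate is the standard one of Wolfe and Zoutendijk (see [12] and [10, Chap. 3]), and our lower bound on $-g^Tp$ compares with the first inner step, as in [15].

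Section 2 defines T-IHN. Section 3 proves the global theorem and then, for completeness, the two local theorems of [15]. Section 4 gives three small examples, and Sect. 5 concludes.

## 2 The T-IHN method

A subscript $k$ on $f$, $g$, $H$, $M$ or the preconditioner $B$ means evaluation at $x_k$, and a subscript $*$ means evaluation at $x^*$. Norms are Euclidean unless marked otherwise, and SPD means symmetric positive definite. Each $B_k$ is invertible. The incomplete Hessian $M$ is obtained by setting some entries of $H$ to zero.

The method stops if $g_k=0$, so we assume $g_k\ne0$. It sets

$$x_{k+1}=x_k+\lambda_kp_k, \tag{2}$$

where $p_k$ is given by Algorithm 1 and $\lambda_k>0$ satisfies the Wolfe conditions

$$f(x_k+\lambda_kp_k)\le f_k+\alpha\lambda_kg_k^Tp_k, \tag{3a}$$

$$g(x_k+\lambda_kp_k)^Tp_k\ge\beta g_k^Tp_k, \tag{3b}$$

with fixed $0<\alpha<\frac12<\beta<1$. The following is Algorithm 1 of [15], with the outer index omitted from the inner quantities.

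**Algorithm 1** (Search direction) The parameters are a tolerance $\delta$, an integer $N\ge1$ (called $IT_{\max}$ in [15]), and $\eta_k=\min\{c_r/k,\|g_k\|\}$, where $c_r>0$ and $c_r/0=\infty$. Write $g=g_k$, $M=M_k$, $B=B_k$ and $\omega_j=r_j^Tz_j$.

1. Set $j=1$, $u_1=0$, $r_1=-g$ and $d_1=z_1=B^{-1}r_1$.
2. [SINGULARITY TEST] If $|\omega_j|\le\delta\|g\|\|d_1\|$ or $|d_j^TMd_j|\le\delta\|d_j\|^2$, return $p_k=u_j$ (or $p_k=-g$ if $j=1$).
3. Set $a_j=\omega_j/(d_j^TMd_j)$ and $u_{j+1}=u_j+a_jd_j$.
4. [DESCENT TEST] If $g^Tu_{j+1}\ge g^Tu_j$, return $p_k=u_j$ (or $p_k=-g$ if $j=1$).
5. Set $r_{j+1}=r_j-a_jMd_j$.
6. [TRUNCATION TEST] If $\|r_{j+1}\|\le\eta_k\|g\|$ or $j+1\ge N$, return $p_k=u_{j+1}$.
7. Set $z_{j+1}=B^{-1}r_{j+1}$, $b_j=\omega_{j+1}/\omega_j$ and $d_{j+1}=z_{j+1}+b_jd_j$.
8. Increase $j$ by one and go to Step 2.

As in [15, (8)], boundedness of $H$ means boundedness in norm. Deleting entries cannot increase the Frobenius norm, so there is then a single $L>0$ with

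$$\|H(x)\|\le L\quad\text{and}\quad\|M(x)\|\le L\qquad(x\in\mathcal D). \tag{4}$$

We take the level set $S=\{x\mid f(x)\le f(x_0)\}$ to be closed. This is automatic if $f$ is continuous, or merely lower semicontinuous, on $R^n$. See also Remark 2.

## 3 T-IHN convergence analysis

We begin with the main theorem.

**Theorem 1** (Global convergence) *Let $\delta>0$ and $x_0\in\mathcal D$. Every T-IHN direction is a descent direction. Suppose also that $\mathcal D$ contains the closed level set $S$, that $H$ is bounded on $\mathcal D$, and that $f$ is bounded below on $\mathcal D$, as it is in (1). Then a Wolfe steplength exists at every iteration, and for every choice of such steplengths $\sum_k\|g_k\|^2<\infty$. In particular,*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof* Either $p_k=-g_k$, or $p_k=u_{m+1}$ for some $1\le m\le N$, where inner iterations $1,\dots,m$ all passed Steps 2 and 4. In the second case Step 4 gives

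$$-g_k^Tp_k\ge-g_k^Tu_2>0. \tag{5}$$

So $p_k$ is a descent direction in both cases. We prove below that, for $x_k\in\mathcal D$,

$$\text{(a)}\ \ -g_k^Tp_k\ge c_1\|g_k\|^2,\qquad\text{(b)}\ \ \|p_k\|\le c_2\|g_k\|, \tag{6}$$

where $c_1=\min\{1,\delta^2/L\}$ and $c_2=\max\{1,(1+L/\delta)^N/L\}$.

Let $x_k\in S$, and put $\varphi(t)=f(x_k+tp_k)$ and $s=-\varphi'(0)>0$. Let $[0,\tau)$ be the largest interval of this form on which $x_k+tp_k\in\mathcal D$ and $\varphi'(t)<-\beta s$. On this interval $\varphi(t)\le f_k-\beta st$. Hence $\tau$ is finite, and the segment $0\le t\le\tau$ lies in the closed set $S\subset\mathcal D$. By maximality, $\varphi'(\tau)=-\beta s$.

Thus $\tau$ satisfies (3), while every Wolfe steplength has $\lambda_k\ge\tau$ by (3b). Moreover,

$$(1-\beta)s=\varphi'(\tau)-\varphi'(0)\le L\tau\|p_k\|^2\le L\lambda_k\|p_k\|^2. \tag{7}$$

Combining (3a), (7) and (6) gives

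$$f_k-f_{k+1}\ge\alpha\lambda_ks\ge\frac{\alpha(1-\beta)s^2}{L\|p_k\|^2}\ge\frac{\alpha(1-\beta)c_1^2}{Lc_2^2}\,\|g_k\|^2.$$

So $x_{k+1}\in S$, and the argument applies to every $k$. Since $f$ is bounded below, summing over $k$ proves the theorem.

It remains to prove (6). Both parts are clear if $p_k=-g_k$, so let $p_k=u_{m+1}$.

*Proof of (6a)* The number $-g^Tu_2=\omega_1^2/(d_1^TMd_1)$ is positive by (5). Hence (5), Step 2 and (4) give

$$-g^Tp_k\ge\frac{\omega_1^2}{|d_1^TMd_1|}\ge\frac{\delta^2\|g\|^2\|d_1\|^2}{L\|d_1\|^2}=\frac{\delta^2}{L}\|g\|^2.$$

*Proof of (6b)* We have

$$r_j^Td_j=\omega_j. \tag{8}$$

This holds for $j=1$. If it holds for $j$, then $d_j^Tr_{j+1}=\omega_j-a_jd_j^TMd_j=0$, and so $r_{j+1}^Td_{j+1}=r_{j+1}^T(z_{j+1}+b_jd_j)=\omega_{j+1}$.

For $j\le m$, identity (8) and Step 2 give

$$\|a_jd_j\|=\frac{|r_j^Td_j|\,\|d_j\|}{|d_j^TMd_j|}\le\frac{\|r_j\|}{\delta}.$$

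By Step 5, it follows that $\|r_{j+1}\|\le(1+L/\delta)\|r_j\|$. Since $\|r_1\|=\|g\|$,

$$\|p_k\|\le\sum_{j=1}^m\|a_jd_j\|\le\frac{\|g\|}{\delta}\sum_{j=1}^{N}\Big(1+\frac L\delta\Big)^{j-1}\le\frac{(1+L/\delta)^N}{L}\,\|g\|.\qquad\square$$

**Remark 1** The proof never uses the formulas for $z_j$ and $b_j$, and it uses nothing about $M_k$ except $\|M_k\|\le L$. Theorem 1 therefore holds for arbitrary vectors $z_j$, arbitrary scalars $b_j$, and any bounded sequence of matrices $M_k$, symmetric or not. In particular, the preconditioner may be nonsymmetric or nonlinear, and may change at each inner step. For symmetric $M_k$ and $B_k$, the longer argument of [15] gives the better constant $c_2=\max\{1,N/\delta\}$.

**Remark 2** The proof in [15] takes Wolfe steps to exist and $g$ to be $L$-Lipschitz on $\mathcal D$. If these two facts are granted, neither $\tau$ nor the closedness of $S$ is needed, because (3b) gives directly

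$$(1-\beta)s\le(g_{k+1}-g_k)^Tp_k\le L\lambda_k\|p_k\|^2.$$

We introduced $\tau$ to prove existence as well, and to cover nonconvex $\mathcal D$, where a bounded Hessian need not give a Lipschitz gradient.

We now turn to the local theorems, which play no part in the proof of Theorem 1. Let $\kappa(\cdot)$ denote the condition number, and let $\rho$ be the spectral radius of $M_*^{-1}H_*-I$.

**Assumption 1**

1. The T-IHN iterates converge to $x^*\in\mathcal D$, and $g(x^*)=0$.
2. $M(x)$ and $B(x)$ are symmetric and continuous at $x^*$, and $H_*$, $M_*$, $B_*$ are SPD.
3. $0\le\delta<\min\{\lambda_{\min}(M_*),\,1/\kappa(B_*)\}$.

The local analysis in [15] sets $\delta=0$ (see the proof of Lemma 3 there), and item 3 includes this case. The classical PCG orthogonality relations [8] do enter at this point, so we prove them.

**Lemma 1** *Let Assumption 1 hold, and put $w_k=-g_k-M_kp_k$. For all large $k$, $p_k^Tw_k=0$. If $N\ge n+1$, then for all large $k$ also*

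$$\|w_k\|\le\max\big\{\eta_k,\sqrt{\delta\kappa(B_k)}\big\}\,\|g_k\|. \tag{9}$$

*Proof* For large $k$, the matrices $M=M_k$ and $B=B_k$ are SPD, with $\lambda_{\min}(M)>\delta$ and $\delta\kappa(B)<1$. Whenever Step 2 is reached, $r_j\ne0$. Hence $\omega_j>0$, and $d_j\ne0$ by (8). The second condition in Step 2 therefore fails, and every computed $a_j$ is positive. Since $\omega_j\ge\|r_j\|^2/\|B\|$ and $\|d_1\|\le\|B^{-1}\|\|g\|$, the first condition in Step 2 implies

$$\|r_j\|^2\le\delta\kappa(B)\|g\|^2, \tag{10}$$

which is impossible for $j=1$.

We claim that the computed vectors satisfy

$$r_j^Td_i=0\quad\text{and}\quad d_j^TMd_i=0\qquad(i<j). \tag{11}$$

For $j=1$ there is nothing to prove. Suppose (11) holds for $j$. Step 5 and (8) give $r_{j+1}^Td_i=0$ for $i\le j$. Since $z_i\in\operatorname{span}\{d_1,\dots,d_i\}$ and $B$ is symmetric, $z_{j+1}^Tr_i=r_{j+1}^Tz_i=0$ for $i\le j$. Consider

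$$a_id_{j+1}^TMd_i=z_{j+1}^T(r_i-r_{i+1})+b_ja_id_j^TMd_i.$$

For $i<j$ both terms vanish, and for $i=j$ their sum is $-\omega_{j+1}+b_j\omega_j=0$. This proves (11).

Steps 3 and 5 give $-g=r_j+Mu_j$, with $u_j\in\operatorname{span}\{d_1,\dots,d_{j-1}\}$. By (8) and (11), $-g^Td_j=\omega_j>0$, so Step 4 never returns. Thus $p_k=u_l$ and $w_k=r_l$ for some $l\ge2$, and (11) gives $p_k^Tw_k=0$.

If $n$ inner steps are completed, then $d_1,\dots,d_n$ are nonzero and conjugate. They form a basis, so $r_{n+1}=0$ by (11). For $N\ge n+1$, the algorithm therefore ends either with (10) or with the residual condition of Step 6. This proves (9). $\square$

The next proof is the usual unit step argument [5], applied to the function $\varphi$ of one variable.

**Theorem 2** (Unit steplength) *If Assumption 1 holds and*

$$\rho<\min\{1-2\alpha,\beta\}, \tag{12}$$

*then $\lambda_k=1$ satisfies (3) for all large $k$.*

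*Proof* Fix $\sigma$ with $\rho<\sigma<\min\{1-2\alpha,\beta\}$. The symmetric matrix $E=M_*^{-1/2}H_*M_*^{-1/2}-I$ is similar to $M_*^{-1}H_*-I$, so $\|E\|=\rho$. Thus $|v^T(H_*-M_*)v|\le\rho\,v^TM_*v$ for all $v$. By continuity and positive definiteness,

$$|v^T(H(y)-M(x))v|\le\sigma\,v^TM(x)v$$

for all $v$ and all $x,y$ close enough to $x^*$.

By Lemma 1, $s=-g_k^Tp_k=p_k^TM_kp_k$ for large $k$. Hence $\|p_k\|\le\|g_k\|/\lambda_{\min}(M_k)\to0$. For large $k$, the function $\varphi(t)=f(x_k+tp_k)$ therefore satisfies $|\varphi''(t)-s|\le\sigma s$ on $[0,1]$. Integrating, with $\varphi'(0)=-s$, gives

$$\varphi(1)-\varphi(0)\le-s+\tfrac12(1+\sigma)s\le-\alpha s,\qquad\varphi'(1)\ge-s+(1-\sigma)s\ge-\beta s.$$

These are (3a) and (3b) for $\lambda_k=1$. $\square$

For the rate we assume, as the proof in [15] does, that the line search takes the unit step whenever it is admissible and that $n$ PCG steps are allowed. The second condition is written $IT_{\max}\ge n$ in [15]. With the indexing of Step 6 it must read $N\ge n+1$; see Example 3. The proof uses the standard error splitting for inexact Newton methods [3].

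**Theorem 3** (Q-linear rate) *Let Assumption 1 and (12) hold, let $N\ge n+1$, and let $\lambda_k=1$ whenever this value satisfies (3). Put $e_k=x_k-x^*$ and $\|v\|_*=\|M_*^{1/2}v\|$. Then*

$$\limsup_{k\to\infty}\frac{\|e_{k+1}\|_*}{\|e_k\|_*}\le\rho+C\sqrt\delta,\qquad C=\sqrt{\kappa(B_*)}\,\|M_*^{-1/2}\|\,\|H_*M_*^{-1/2}\|.$$

*In particular, the convergence is Q-linear in $\|\cdot\|_*$ if $\delta=0$, or more generally if $C\sqrt\delta<1-\rho$.*

*Proof* By Theorem 2, $e_{k+1}=e_k-M_k^{-1}(g_k+w_k)$ for large $k$. We have $M_k\to M_*$ and $g_k=H_*e_k+o(\|e_k\|)$, and $w_k=O(\|e_k\|)$ by (9). Hence

$$M_*^{1/2}e_{k+1}=-EM_*^{1/2}e_k-M_*^{-1/2}w_k+o(\|e_k\|).$$

The first term has norm at most $\rho\|e_k\|_*$. By (9) and $\eta_k\to0$, the second has norm at most $(C\sqrt\delta+o(1))\|e_k\|_*$. $\square$

## 4 Three examples

The first example shows that the proof of Theorem 1 applies where the classical identities fail. The other two show that the conditions on $\delta$ and $N$ in the local theorems cannot be omitted.

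**Example 1** Let $M=I$, $g=(0,-1)^T$ and $B^{-1}=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. The PCG recurrences give $d_1=(1,1)^T$, $r_2=(-\frac12,\frac12)^T$, $\omega_2=\frac14$ and $d_2=(\frac14,\frac34)^T$. The identity $-g^Td_j=\omega_j$ used in [15] fails, since $-g^Td_2=\frac34$. Identity (8) still holds: $r_2^Td_2=\frac14$.

**Example 2** Let $n=1$, $0<\delta<1-\beta$, $f(x)=\delta x^2/2$, $M=H$ and $B=1$. Then $\rho=0$, and $x_k\to0$ by Theorem 1. Step 2 always returns $p_k=-g_k$, so $\varphi'(1)=-(1-\delta)s<-\beta s$. The unit step is never admissible. Thus Theorem 2 needs a bound on $\delta$.

**Example 3** Let $N=n=2$, $\delta=0$, $\alpha=0.01$, $\beta=0.9$ and $f(x)=\frac12x^THx$, with

$$H=\begin{pmatrix}1&3\\3&12\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&12\end{pmatrix},\qquad B=\begin{pmatrix}2&3\\3&18\end{pmatrix}.$$

These matrices are SPD, and $\rho=\sqrt3/2$ satisfies (12). Algorithm 1 takes exactly one inner step. Since the matrices are constant, the proof of Theorem 2 shows that every unit step is admissible. Starting from $x_0=(7,0)^T$, we obtain $x_1=(1,-2)^T$ and $x_2=(3,0)^T$. By homogeneity, $x_{k+2}=\frac37x_k$, so Assumption 1 holds. However, $\|x_0\|_*=\|x_1\|_*=7$, and so $\|e_{k+1}\|_*=\|e_k\|_*$ for every even $k$. Thus Theorem 3 fails for $N=n$.

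## 5 Conclusion

Under the level set and boundedness hypotheses of Theorem 1, the global convergence of T-IHN follows from its three tests and the one-step identity (8). The singularity test makes the first inner step useful and bounds each step by the current residual. The descent test preserves the gain of the first step. The truncation test limits the number of steps, and with it the growth of the residual. Conjugacy is used only for the local theorems.
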